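# THE LIPSCHITZ MODULI OF ε-APPROXIMATE SOLUTIONS IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a convex function with bounded level sets on a normed space of dimension $n$, the Lipschitz modulus of the ε-optimal solutions under small epigraphical perturbations is $1+2\lambda(\varepsilon)$, except for countably many ε. We prove that, on a bounded interval of tolerances, the functions $\lambda$ that occur are exactly the nonincreasing right-continuous members of the Lorentz space $L^{1,(n+1)/2}$. The estimate of Attouch and Wets corresponds to $L^{1,\infty}$. For each fixed problem it is thus improved in every finite dimension, with constants independent of the dimension and of the norm. In infinite dimensions it gives the exact class.

## 1. INTRODUCTION

Our aim is to find out how fast the stability of the set

$$\varepsilon\text{-argmin}\,F=\{x\in X;\ F(x)\le \inf F+\varepsilon\}$$

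can deteriorate as ε decreases, when $F$ is a convex function on a normed space $X$.

Attouch and Wets [2, Theorem 3.2], [3] discovered that this set depends in a Lipschitz way on $F$ for the epigraphical distance $d$. If $F$ and $G$ are convex and their ε-solutions lie in the ball of radius ρ, the result takes the form

$$\operatorname{haus}(\varepsilon\text{-argmin}\,F,\ \varepsilon\text{-argmin}\,G)\le\Big(1+\frac{4\rho}{\varepsilon}\Big)\,d(F,G).\tag{1.1}$$

This is the constant of Rockafellar and Wets [11, Theorem 7.69], who allow unbounded sets by truncating, and it is the best general one known to us. Royset [12] gives companion estimates for level sets, and for nonconvex problems with two different tolerances. The quality of (1.1) can be examined in two ways.

(a) One may fix ε and let the problem vary. Then nothing can be gained. Take $X=\mathbf R$ and $F(x)=\varepsilon_0x/2\rho$ on $[-\rho,\rho]$, with $F=+\infty$ elsewhere. By Proposition 4.1 below, the modulus is $1+4\rho/\varepsilon_0$ for every $\varepsilon<\varepsilon_0$. So (1.1) is nearly attained, though only when ε is close to $\varepsilon_0$.

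(b) One may fix the problem and let ε vary, as one does when solving it with increasing accuracy. Can a single problem be as badly conditioned as (1.1) allows at all tolerances? If not, what is the true behavior?

We answer (b) completely. Let $n=\dim X$ and $p=(n+1)/2$, and suppose that $\varepsilon_0\text{-argmin}\,F$ lies in the ball of radius ρ. For $\varepsilon\le\varepsilon_0$ and $d(F,G)<\varepsilon/4$, we show that ρ can be replaced in (1.1) by a number $\sigma_F(\varepsilon)\le\rho$ which, for finite $n$, satisfies

$$\int_0^{\varepsilon_0}\sigma_F(\varepsilon)^{p}\,\frac{d\varepsilon}{\varepsilon}\le (C\rho)^p .\tag{1.2}$$

Here $C$ is an absolute constant, and $G$ need not be convex. Outside the range $d(F,G)<\varepsilon/4$, the bound (1.1) is already at least half of the trivial bound $2\rho$.

We then prove that (1.2) is the only constraint. In every normed space, each nonincreasing right-continuous $\lambda\ge 0$ for which $\varepsilon\lambda(\varepsilon)$ belongs to $L^p((0,\varepsilon_0),d\varepsilon/\varepsilon)$ comes from a convex function, whose modulus is exactly $1+2\lambda(\varepsilon)$ at all continuity points of λ. For instance, in dimension $n<\infty$ a modulus of order $\varepsilon^{-1}\log^{-a}(1/\varepsilon)$ occurs if and only if $a>2/(n+1)$.

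The closest earlier work on (b) is that of Bolte, Daniilidis, Ley and Mazet [4]. They relate the Hausdorff distances between level sets to the Kurdyka–Łojasiewicz inequality, and they construct a convex function in the plane for which these distances are not summable. In our terms, (1.2) fails for $n=2$ with the exponent 1. Their construction uses Torralba's interpolation of nested convex sets [13], and ours also builds a function from its level sets.

The exponent $(n+1)/2$ is classical in convex geometry. With a constant depending on $n$, Theorem 2.1(i) follows from Vitale's comparison of metrics on convex sets [14]. Our use of caps on a parallel body follows Dudley [6] and Bronshtein and Ivanov [5]. Sequences of points separated from the convex hull of the subsequent ones are, up to reversal, the convexly separated sequences of Artstein, Milman, Szarek and Tomczak-Jaegermann [1], who also treat them with $M$-ellipsoids. What is new here, to our knowledge, is the stability estimate (1.2), the two-sided form of Theorem 2.1 with absolute constants, and the exact description of all moduli.

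Section 2 deals with a model situation, that of a decreasing sequence of convex sets. Section 3 contains the stability theorem, its version for unbounded solution sets, and an application to ε-subdifferentials. In Section 4 we compute the modulus and determine which functions of ε it can be.

## 2. NESTED CONVEX SETS

Throughout, $X\ne\{0\}$ is a real normed space of dimension $n\le\infty$, and $p=(n+1)/2\in[1,\infty]$. The closed unit balls of $X$ and $X^*$ are $B$ and $B^*$. We write

$$e(K,L)=\sup_{x\in K}\operatorname{dist}(x,L),\qquad \operatorname{haus}(K,L)=\max\{e(K,L),e(L,K)\}.$$

The support function $s_K(y)=\sup_{x\in K}\langle y,x\rangle$ is regarded as a function on the unit sphere of $X^*$. For nonempty bounded convex sets, Hörmander's formula reads

$$\operatorname{haus}(K,L)=\|s_K-s_L\|_\infty .\tag{2.1}$$

We shall use Milman's theorem on $M$-ellipsoids [8], [10, Chapter 7] in the following form. *There is an absolute constant $M\ge1$ with this property. If $n<\infty$, one can identify $X$ and $X^*$ with $\mathbf R^n$, paired by the scalar product, so that each of $B$ and $B^*$ is covered by at most $M^n$ translates of the Euclidean unit ball $D$, while $D$ is covered by at most $M^n$ translates of $B$, and also by at most $M^n$ translates of $B^*$.*

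The Euclidean norm is denoted by $|\cdot|$ and the volume of $D$ by $\omega_n$, with $\omega_0=1$. We have

$$\tfrac12\,\omega_n\le\omega_{n-1}\le\tfrac n2\,\omega_n,\qquad n\le 2^p.\tag{2.2}$$

The first two inequalities compare $D$ with a cylinder and with a double cone.

**THEOREM 2.1** *There are absolute constants $C\ge2$ and $0<c\le1$ such that, for every $X$ and every $\rho>0$, the following hold.*

*(i) If $K_0\supset K_1\supset\cdots$ are nonempty convex subsets of $\rho B$, the numbers $\delta_k=\operatorname{haus}(K_k,K_{k+1})$ satisfy $\|(\delta_k)\|_{\ell^p}\le C\rho$.*

*(ii) If $\delta_k\ge0$ and $\|(\delta_k)\|_{\ell^p}\le c\rho$, there are nonempty closed convex sets $\rho B\supset K_0\supset K_1\supset\cdots$ with $\operatorname{haus}(K_k,K_{k+1})\ge\delta_k$ for all $k$.*

PROOF By scaling we take $\rho=1$.

(i) The case $n=\infty$ is trivial. Let $n<\infty$. We may assume that the sets are closed, and it suffices to consider finitely many indices $k$, all with $\delta_k>0$. By (2.1) there are $x_k\in K_k$ and $y_k\in X^*$ of norm one such that

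$$\langle y_k,x_k-x\rangle\ge\delta_k\qquad\text{for all }x\in K_{k+1}.$$

Using the coverings of $B$ and $B^*$, split the indices into at most $M^{2n}$ classes, so that $|x_j-x_k|\le2$ and $|y_j-y_k|\le2$ whenever $j$ and $k$ are in the same class.

Fix a class and an index $i$ in it, and introduce the Euclidean norm

$$|x|_i=\big(|x|^2+\langle y_i,x\rangle^2\big)^{1/2}.$$

For $k$ in the class,

$$|x_k-x_i|_i\le\sqrt8,\qquad |\langle y_k,x\rangle|\le2|x|+|\langle y_i,x\rangle|\le\sqrt5\,|x|_i\quad\text{for all }x .$$

In the scalar product $(\cdot,\cdot)$ of $|\cdot|_i$, the functional $y_k$ is therefore represented by a nonzero vector of length at most $\sqrt5$. Let $v_k$ be the unit vector in its direction, and let $z_k=(x_k-x_i)/\sqrt8$. For $j>k$ in the class we have $x_j\in K_{k+1}$, and so

$$(v_k,z_k-z_j)\ge\delta_k/\sqrt{40}\ge\delta_k/7 .$$

Since $\delta_k\le 2$, Lemma 2.2 below shows that the sum of the $\delta_k^p$ over the class is at most $56^p$. As $M^{2n}\le M^{4p}$, assertion (i) holds with $C=56M^4$.

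(ii) Suppose first that $n=\infty$. Choose inductively unit vectors $e_k\in X$ and $y_k\in X^*$ with $\langle y_k,e_k\rangle=1$ and $\langle y_k,e_j\rangle=0$ for $j>k$. Let $K_k$ be the closed convex hull of $\{e_j;\ j\ge k\}$. Then $\operatorname{haus}(K_k,K_{k+1})\ge1\ge\delta_k$.

Now let $n<\infty$. Put $\kappa=1/(2M^2)$, $c=\kappa^2/4$ and

$$K_0=D\cap B\cap B^* .$$

By the two coverings of $D$, some set $S=D\cap(a+B)\cap(b+B^*)$ has volume at least $M^{-2n}\omega_n$. The set $\frac12(S-S)$ lies in $K_0$ and contains a translate of $\frac12S$. Hence $\operatorname{vol}K_0\ge\kappa^n\omega_n$.

We construct decreasing compact convex sets $K_k$ such that

$$\operatorname{vol}K_k\ge\omega_n\Big(\kappa^n-\frac n{2\kappa}\sum_{j<k}(2\delta_j)^p\Big).\tag{2.3}$$

By (2.2), $n\sum_j(2\delta_j)^p\le(4c)^p=\kappa^{n+1}$. So the right side of (2.3) is always at least $\kappa^n\omega_n/2$.

Given $K_k$, let $x_k$ be a point of $K_k$ of largest Euclidean norm $R$. The volume bound gives $R\ge\kappa/2$. Set

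$$K_{k+1}=\{x\in K_k;\ \langle x_k,x\rangle\le R^2-\delta_k\}.$$

A point $x\in K_k\setminus K_{k+1}$ satisfies

$$R^2-\delta_k<\langle x_k,x\rangle\le R^2,\qquad |x-x_k|^2\le2R^2-2\langle x_k,x\rangle<2\delta_k .$$

These points lie in a cylinder of radius $\sqrt{2\delta_k}$ and height $\delta_k/R\le2\delta_k/\kappa$. Its volume is at most $\omega_{n-1}(2\delta_k)^p/\kappa$. By (2.2), inequality (2.3) holds for $k+1$, and in particular $K_{k+1}$ is nonempty. Finally $x_k\in B^*$, so that

$$\|x_k-x\|\ge\langle x_k,x_k-x\rangle\ge\delta_k\qquad\text{for all }x\in K_{k+1}.$$

It remains only to supply the lemma used in (i). □

**LEMMA 2.2** *Let $z_1,\dots,z_N$ belong to the unit ball $D$ of an $n$-dimensional Euclidean space. Let $v_k$ be unit vectors and $\tau_k\in[0,1]$, with $(v_k,z_k-z_j)\ge\tau_k$ whenever $j>k$. Then $\sum_k\tau_k^p\le8^p$.*

PROOF Consider the caps

$$W_k=\{z\in z_k+D;\ (v_k,z-z_k)>1-\tau_k\}\subset2D .$$

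If $j>k$ and $z\in z_j+D$, then $(v_k,z-z_k)\le1-\tau_k$. The caps are therefore pairwise disjoint. Up to a null set, $W_k$ contains a cone of height $\tau_k$ whose base has radius $(2\tau_k-\tau_k^2)^{1/2}\ge\tau_k^{1/2}$. Thus

$$\frac{\omega_{n-1}}n\sum_k\tau_k^p\le2^n\omega_n ,$$

and (2.2) gives $\sum_k\tau_k^p\le n2^{n+1}=n4^p\le8^p$. □

## 3. STABILITY OF ε-APPROXIMATE SOLUTIONS

From now on, $F$, $G$ and $G'$ denote functions from $X$ into $\mathbf R\cup\{+\infty\}$ with finite infimum. For $t>0$ we abbreviate $t\text{-argmin}\,F$ to $A_t(F)$. The constants $C$ and $c$ are those of Theorem 2.1.

**DEFINITION 3.1** *a) Following [2], let*

$$h_r(K,L)=\max\{e(K\cap rB,L),\ e(L\cap rB,K)\},\qquad d_r(F,G)=h_r(\operatorname{epi}F,\operatorname{epi}G),$$

*where $X\times\mathbf R$ carries the maximum norm. We call $r$ admissible for $(F,G,\varepsilon)$ if $A_\varepsilon(F)\cup A_\varepsilon(G)\subset rB$ and*

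$$r\ge\max\{|\inf F|,|\inf G|\}+\varepsilon .\tag{3.1}$$

*b) For $F$ convex with bounded level sets, and $0<s<t$, let*

$$q_F(s,t)=\frac{\operatorname{haus}(A_s(F),A_t(F))}{t-s},\qquad \ell_F(s)=\lim_{t\downarrow s}q_F(s,t),$$

$$\sigma_F(t)=\operatorname{haus}(A_{t/2}(F),A_t(F))=\tfrac t2\,q_F(t/2,t).$$

Lemma 3.3 shows that the limit exists, and that all level sets are bounded as soon as one $A_t(F)$ is.

**THEOREM 3.2** *Let $F$ be convex, with $A_{\varepsilon_0}(F)\subset\rho B$, and let $0<\varepsilon\le\varepsilon_0$.*

*(i) Let $G$ be any function, convex or not, and let $r$ be admissible for $(F,G,\varepsilon)$. If $d_r(F,G)<\varepsilon/4$, then*

$$\operatorname{haus}(A_\varepsilon(F),A_\varepsilon(G))\le\Big(1+\frac{4\sigma_F(\varepsilon)}\varepsilon\Big)\,d_r(F,G).\tag{3.2}$$

*(ii) One always has $\sigma_F(\varepsilon)\le\rho$. If $n<\infty$, then moreover*

$$\sum_{k\ge0}\sigma_F(2^{-k}\varepsilon)^{p}\le(C\rho)^p,\qquad\int_0^{\varepsilon_0}\sigma_F(t)^p\,\frac{dt}t\le(C\rho)^p.\tag{3.3}$$

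Thus the constant in (3.2) never exceeds $1+4\rho/\varepsilon$. In finite dimension, for each $\theta>0$, it exceeds $1+4\theta\rho/\varepsilon$ for at most $(C/\theta)^p$ of the tolerances $\varepsilon=2^{-k}\varepsilon_0$.

PROOF (i) Take $d_r(F,G)<\eta<\varepsilon/4$. Lemma 3.3(a) below gives

$$A_\varepsilon(G)\subset A_{\varepsilon+2\eta}(F)+\eta B,\qquad A_{\varepsilon-2\eta}(F)\subset A_\varepsilon(G)+\eta B.$$

Consequently

$$e(A_\varepsilon(G),A_\varepsilon(F))\le\eta+2\eta\,q_F(\varepsilon,\varepsilon+2\eta),$$

$$e(A_\varepsilon(F),A_\varepsilon(G))\le\eta+2\eta\,q_F(\varepsilon-2\eta,\varepsilon).$$

By Lemma 3.3(b) the second bound is the larger, so that

$$\operatorname{haus}(A_\varepsilon(F),A_\varepsilon(G))\le\eta\,\big(1+2q_F(\varepsilon-2\eta,\varepsilon)\big).\tag{3.4}$$

The same lemma gives $q_F(\varepsilon-2\eta,\varepsilon)\le q_F(\varepsilon/2,\varepsilon)=2\sigma_F(\varepsilon)/\varepsilon$. Now let η decrease to $d_r(F,G)$.

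(ii) For $0<s<\varepsilon/2$ we have

$$\sigma_F(\varepsilon)\le\frac\varepsilon2\,q_F(s,\varepsilon)\le\frac{\varepsilon\rho}{\varepsilon-s}.$$

Letting $s\to0$ gives $\sigma_F(\varepsilon)\le\rho$. The first inequality in (3.3) is Theorem 2.1(i) for the sets $K_k=A_{2^{-k}\varepsilon}(F)$. Integrating it against $d\varepsilon/\varepsilon$ over $(\varepsilon_0/2,\varepsilon_0]$ gives the second, since $\log2<1$. □

The facts used above are essentially known. For (a), see the proof of [2, Theorem 3.2] and [12, Proposition 2.2]. Part (b) rests on the convexity argument of [2, Lemma 3.3].

**LEMMA 3.3** *(a) Suppose that (3.1) holds, that $\inf_{rB}F=\inf F$ and that $\inf_{rB}G=\inf G$. Then for $\eta>d_r(F,G)$ and $0<t\le\varepsilon$,*

$$A_t(F)\cap rB\subset A_{t+2\eta}(G)+\eta B,$$

*and the same is true with $F$ and $G$ exchanged.*

*(b) Let $F$ be convex, with one of the sets $A_t(F)$ bounded. Then all of them are bounded, and $q_F$ is nonincreasing in each variable. The function $\ell_F$ is finite, nonincreasing and right-continuous, and*

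$$\ell_F(t)\le q_F(s,t)\le\ell_F(s)\qquad(0<s<t).\tag{3.5}$$

PROOF (a) Let $x\in A_t(F)\cap rB$. The point $(x,\inf F+t)$ belongs to $\operatorname{epi}F$ and has norm at most $r$. Hence there is $z$ with

$$\|z-x\|\le\eta,\qquad G(z)\le\inf F+t+\eta .$$

Such points $x$ exist for every $t\in(0,\varepsilon]$, so $\inf G\le\inf F+\eta$. By symmetry, $\inf F\le\inf G+\eta$. It follows that $G(z)\le\inf G+t+2\eta$.

(b) Convexity gives, for $0<\theta<1$,

$$(1-\theta)A_s(F)+\theta A_t(F)\subset A_{(1-\theta)s+\theta t}(F).$$

This implies that all the sets are bounded, and that $t\mapsto s_{A_t(F)}(y)$ is concave and nondecreasing for each $y$. By (2.1), $q_F(s,t)$ is the supremum over $y$ of the slopes of these concave functions between $s$ and $t$. It is therefore nonincreasing in each variable.

Consequently $\ell_F(s)=\sup_{t>s}q_F(s,t)$, and $q_F(t,u)\le q_F(s,t)$ for $s<t<u$. This proves (3.5), and shows that $\ell_F$ is finite and nonincreasing. By (3.5), the map $t\mapsto A_t(F)$ is locally Lipschitz. So $\ell_F$ is the supremum of the continuous functions $s\mapsto q_F(s,s+a)$, $a>0$. Being lower semicontinuous and nonincreasing, it is right-continuous. □

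**REMARK 3.4** Some bound on $d_r(F,G)$ in terms of ε is necessary in (3.2). Let $F$ be the indicator function of $[-\rho,\rho]\subset\mathbf R$, and let $G(x)=F(x)+\varepsilon x/\rho$. Then $\sigma_F=0$ and $d_r(F,G)\le\varepsilon$. But $A_\varepsilon(G)=[-\rho,0]$ is at distance ρ from $A_\varepsilon(F)$, however small ε is.

The improved constant also serves when both functions vary near $F$.

**COROLLARY 3.5** *Let $F$ and ε be as in Theorem 3.2, let $G$ be convex, and let $r$ be admissible for $(F,G,\varepsilon)$ and for $(G,G',\varepsilon)$. If $d_r(F,G)<\varepsilon/8$ and $d_r(G,G')<\varepsilon/4$, then*

$$\operatorname{haus}(A_\varepsilon(G),A_\varepsilon(G'))\le\Big(2+\frac{16\,\sigma_F(\varepsilon/2)}{\varepsilon}\Big)\,d_r(G,G').$$

PROOF Lemma 3.3(a) with $\eta=\varepsilon/8$ gives

$$A_\varepsilon(G)\subset A_{5\varepsilon/4}(F)+\eta B,\qquad A_{\varepsilon/4}(F)\subset A_{\varepsilon/2}(G)+\eta B .$$

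Hence

$$\sigma_G(\varepsilon)\le\frac\varepsilon4+\varepsilon\,q_F(\varepsilon/4,5\varepsilon/4)\le\frac\varepsilon4+\varepsilon\,q_F(\varepsilon/4,\varepsilon/2)=\frac\varepsilon4+4\sigma_F(\varepsilon/2).$$

Apply (3.2) to the pair $G,G'$. □

In the same way as in [2], we obtain information on the ε-subdifferential. Its Lipschitz continuity is due to Nurminski [9] and Hiriart-Urruty [7].

**COROLLARY 3.6** *Let $n<\infty$, let $f:X\to\mathbf R$ be convex and $k$-Lipschitz with $k>0$, and let $x\in X$. There is a function $\sigma:(0,\infty)\to[0,k]$ with $\int_0^\infty\sigma(t)^p\,dt/t\le(Ck)^p$ such that*

$$\operatorname{haus}(\partial_\varepsilon f(x),\partial_\varepsilon f(x'))\le k\Big(1+\frac{4\sigma(\varepsilon)}\varepsilon\Big)\|x-x'\|\qquad\text{whenever }\|x-x'\|<\frac\varepsilon{4k}.$$

PROOF We have $\partial_\varepsilon f(x)=A_\varepsilon(F_x)$, where $F_x=f^*-\langle\cdot,x\rangle$ on $X^*$. The functions $F_x$ and $F_{x'}$ have the same domain, which lies in $kB^*$, and they differ on it by at most $k\|x-x'\|$. Thus $d_r(F_x,F_{x'})\le k\|x-x'\|$ for all $r$. Apply Theorem 3.2 in $X^*$, with $\rho=k$ and $\varepsilon_0$ arbitrary. □

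We turn to unbounded solution sets, which are considered in [2, Theorem 3.10] and [11, Theorem 7.69]. As in [11], we compare them by the truncated distance $h_\rho$.

**THEOREM 3.7** *Let $F$ be convex, with $\inf_{\rho B}F=\inf F$. There is a function $\sigma:(0,\infty)\to[0,\rho]$, depending only on $F$ and ρ, with the following properties.*

*(i) Let $\varepsilon>0$, let $G$ be any function with $\inf_{\rho B}G=\inf G$, and let $r\ge\rho$ satisfy (3.1). If $d_r(F,G)<\varepsilon/4$, then*

$$h_\rho(A_\varepsilon(F),A_\varepsilon(G))\le\Big(1+\frac{4\sigma(\varepsilon)}\varepsilon\Big)\,d_r(F,G).$$

*(ii) If $n<\infty$, then $\int_0^\infty\sigma(t)^p\,dt/t\le(4C\rho)^p$.*

PROOF For $j=1,3$, let $F_j$ be equal to $F$ on $j\rho B$ and to $+\infty$ elsewhere. Both functions have the same infimum as $F$. Put

$$\sigma=\max\{\sigma_{F_1},\ \min\{\rho,\sigma_{F_3}\}\}.$$

Theorem 3.2(ii), with $\varepsilon_0$ arbitrary, and Minkowski's inequality give $\sigma\le\rho$ and (ii).

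Both $A_\varepsilon(F)$ and $A_\varepsilon(G)$ meet $\rho B$, so (i) is trivial if $d_r(F,G)\ge2\rho$. Otherwise take $d_r(F,G)<\eta<\min\{2\rho,\varepsilon/4\}$.

Let $x\in A_\varepsilon(F)\cap\rho B=A_\varepsilon(F_1)$. Lemma 3.3 gives $A_{\varepsilon-2\eta}(F_1)\subset A_\varepsilon(G)+\eta B$, and therefore

$$\operatorname{dist}(x,A_\varepsilon(G))\le\eta+2\eta\,q_{F_1}(\varepsilon-2\eta,\varepsilon)\le\eta\,\big(1+4\sigma_{F_1}(\varepsilon)/\varepsilon\big).$$

Next let $x\in A_\varepsilon(G)\cap\rho B$. There is $z\in A_{\varepsilon+2\eta}(F)$ with $\|z-x\|\le\eta$. Since $\|z\|\le3\rho$, we have $z\in A_{\varepsilon+2\eta}(F_3)$, and so

$$\operatorname{dist}(x,A_\varepsilon(F))\le\eta+2\eta\,q_{F_3}(\varepsilon,\varepsilon+2\eta)\le\eta\,\big(1+4\sigma_{F_3}(\varepsilon)/\varepsilon\big).$$

For a second bound, take $0<s<\varepsilon$, a point $x_0\in A_s(F)\cap\rho B$, and $\theta=2\eta/(\varepsilon+2\eta-s)$. The point $(1-\theta)z+\theta x_0$ belongs to $A_\varepsilon(F)$ and is within $\eta+2\rho\theta$ of $x$. Letting $s\to0$, we get

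$$\operatorname{dist}(x,A_\varepsilon(F))\le\eta\,(1+4\rho/\varepsilon).$$

Combine the three bounds and let η decrease to $d_r(F,G)$. □

## 4. THE EXACT MODULUS AND ITS POSSIBLE VALUES

Let $F$ be convex with bounded level sets, and let $\varepsilon>0$. Fix $r$ strictly larger than both $|\inf F|+\varepsilon$ and $\sup\{\|x\|;\ x\in A_\varepsilon(F)\}$. The Lipschitz modulus of the ε-solutions at $F$, also called the calmness modulus, is

$$\operatorname{lip}_F(\varepsilon)=\lim_{\eta\downarrow0}\ \sup_G\ \frac{\operatorname{haus}(A_\varepsilon(F),A_\varepsilon(G))}{d_r(F,G)} .$$

The supremum runs over the convex functions $G$ such that $r$ is admissible for $(F,G,\varepsilon)$ and $0<d_r(F,G)\le\eta$.

**PROPOSITION 4.1** *For every such $F$, ε and $r$,*

$$1+2\ell_F(\varepsilon)\le\operatorname{lip}_F(\varepsilon)\le1+2\ell_F(\varepsilon-).$$

*Hence $\operatorname{lip}_F=1+2\ell_F$ at all continuity points of $\ell_F$, and in particular outside a countable set. The same is true if nonconvex $G$ are allowed.*

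PROOF The upper bound follows from (3.4) and the inequality $q_F(\varepsilon-2\eta,\varepsilon)\le\ell_F(\varepsilon-2\eta)$. It does not use the convexity of $G$.

For the lower bound, put $m=\inf F$ and consider the convex function

$$G(x)=\max\Big\{m+\eta,\ \inf_{\|u\|\le\eta}F(x+u)-\eta\Big\}.$$

If $(x,\alpha)\in\operatorname{epi}F$, then $(x,\alpha+\eta)\in\operatorname{epi}G$. If $(x,\alpha)\in\operatorname{epi}G$ and $\mu>0$, then $(x+u,\alpha+\eta+\mu)\in\operatorname{epi}F$ for some $u\in\eta B$. Thus $d_r(F,G)\le\eta$. Moreover $\inf G=m+\eta$, and

$$A_{\varepsilon+2\eta}(F)+\eta B\subset A_\varepsilon(G)\subset A_{\varepsilon+3\eta}(F)+\eta B .$$

The second inclusion and (3.5) show that $r$ is admissible when η is small. The first inclusion and (2.1) give

$$\operatorname{haus}(A_\varepsilon(F),A_\varepsilon(G))\ge\eta+2\eta\,q_F(\varepsilon,\varepsilon+2\eta).$$

In particular $d_r(F,G)>0$, by Theorem 3.2. Divide by $d_r(F,G)\le\eta$ and let $\eta\to0$. □

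In view of (3.5), the constant in (3.2) lies between $1+2\ell_F(\varepsilon)$ and $1+2\ell_F(\varepsilon/2)$. It remains to say which functions $\ell_F$ can be. For a nonincreasing function $\lambda:(0,\varepsilon_0)\to[0,\infty)$, the Lorentz quasi-norm is

$$\|\lambda\|_{1,p}=\Big(\int_0^{\varepsilon_0}(t\lambda(t))^p\,\frac{dt}t\Big)^{1/p}\quad(p<\infty),\qquad\|\lambda\|_{1,\infty}=\sup_{0<t<\varepsilon_0}t\lambda(t).$$

**THEOREM 4.2** *Let $X$ be any normed space of dimension $1\le n\le\infty$, let $p=(n+1)/2$, and let $0<\varepsilon_0<\infty$. A function $\lambda:(0,\varepsilon_0)\to[0,\infty)$ is the restriction of $\ell_F$, for some convex $F$ on $X$ with bounded level sets, if and only if it is nonincreasing, right-continuous and satisfies $\|\lambda\|_{1,p}<\infty$. More precisely:*

*(i) If $F$ is convex and $A_{\varepsilon_0}(F)\subset\rho B$, then $\|\ell_F\|_{1,p}\le2C\rho$.*

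*(ii) If λ is nonincreasing and right-continuous, and $\|\lambda\|_{1,p}\le c\rho/7$, there is a lower semicontinuous convex $F$ with $\operatorname{dom}F\subset\rho B$ and $\ell_F=\lambda$ on $(0,\varepsilon_0)$.*

PROOF By (3.5), $t\ell_F(t)\le2\sigma_F(t)$. So (i) follows from Theorem 3.2(ii), and the other necessary conditions are in Lemma 3.3(b).

We prove (ii). If $\lambda=0$, take the indicator function of $\{0\}$. Otherwise let $\Lambda=\|\lambda\|_{1,p}>0$, and extend λ by $0$ on $[\varepsilon_0,\infty)$. We shall prescribe the support functions of the level sets of $F$.

*Step 1: the scales.* Put $\lambda_{-1}=0$ and $\lambda_i=2^i\Lambda/\varepsilon_0$ for $i\ge0$. By right-continuity,

$$\{t>0;\ \lambda(t)>\lambda_{i-1}\}=(0,t_i)\qquad(i\ge0),$$

where $\varepsilon_0\ge t_0\ge t_1\ge\cdots\ge0$ and $t_i\to0$. Let $\delta_i=\lambda_it_i$. Then $\delta_0\le\Lambda$, and $\delta_i=2\lambda_{i-1}t_i$ for $i\ge1$. If $p<\infty$,

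$$\sum_{i\ge1}(\lambda_{i-1}t_i)^p=p\int_0^{\varepsilon_0}\ \sum_{i\ge1:\ \lambda_{i-1}<\lambda(t)}\lambda_{i-1}^p\ t^{p-1}\,dt\le2p\,\Lambda^p\le(3\Lambda)^p .$$

If $p=\infty$, then $\lambda_{i-1}t_i\le\Lambda$. In both cases $\|(\delta_i)\|_{\ell^p}\le7\Lambda\le c\rho$.

Theorem 2.1(ii) now provides convex subsets of $\rho B$ whose support functions satisfy

$$s_0\ge s_1\ge\cdots,\qquad\|s_i-s_{i+1}\|_\infty\ge\delta_i .$$

*Step 2: calibration.* We define recursively functions $f_i$ and $g_i$ on the unit sphere of $X^*$, with these properties:

- $f_i\ge s_i$, and $f_i$ is the support function of a nonempty convex subset of $\rho B$;
- $g_i\ge0$ and $\|g_i\|_\infty=\lambda_{i-1}$.

Start with $f_0=s_0$ and $g_0=0$. Suppose that $f_i$ and $g_i$ are given. If $t_i=0$, stop. Otherwise $\|f_i-s_{i+1}\|_\infty\ge\delta_i>0$, and we set

$$a_i=\frac{f_i-s_{i+1}}{\|f_i-s_{i+1}\|_\infty}\ge0 .$$

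On $[0,\infty)$, the function $b\mapsto\|g_i+ba_i\|_\infty$ is continuous, convex and nondecreasing. It equals $\lambda_{i-1}$ at $0$, and it is at least $b$. Hence for each $v>\lambda_{i-1}$ there is a unique $\psi_i(v)\in(0,v]$ with

$$\|g_i+\psi_i(v)a_i\|_\infty=v,\tag{4.1}$$

and $\psi_i$ is continuous and increasing. Define

$$b_i(t)=\begin{cases}\psi_i(\min\{\lambda(t),\lambda_i\})&\text{if }0<t<t_i,\\[2pt] 0&\text{if }t\ge t_i,\end{cases}\qquad\qquad\mu_i=\int_0^\infty b_i(t)\,dt .$$

The function $b_i$ is nonincreasing and right-continuous, and it equals $\psi_i(\lambda_i)$ on $(0,t_{i+1})$. Also $0<\mu_i\le\lambda_it_i=\delta_i$. Put

$$f_{i+1}=f_i-\mu_ia_i,\qquad g_{i+1}=g_i+\psi_i(\lambda_i)\,a_i .$$

Since $\mu_i\le\|f_i-s_{i+1}\|_\infty$, the function $f_{i+1}$ is a convex combination of $f_i$ and $s_{i+1}$. Together with (4.1), this shows that both properties pass to $i+1$.

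*Step 3: the level sets.* For $t>0$ let

$$S_t=f_0-\sum_{i:\ t_i>0}a_i\int_t^\infty b_i(u)\,du .$$

Only the indices with $t_i>t$ contribute, so the sum is locally finite in $t$. For each $y$, the function $t\mapsto S_t(y)$ is continuous, nondecreasing and concave.

We claim that $S_t$ is a support function. Let $N$ be the least index with $t_N\le t$. Put $w_{-1}=0$, $w_N=1$, and

$$w_i=\frac1{\mu_i}\int_0^tb_i(u)\,du\in[0,1]\qquad(0\le i<N).$$

Using $\mu_ia_i=f_i-f_{i+1}$ and summing by parts, we find

$$S_t=f_0-\sum_{0\le i<N}(1-w_i)(f_i-f_{i+1})=\sum_{i=0}^N(w_i-w_{i-1})\,f_i .\tag{4.2}$$

Suppose $i\ge0$ and $i+1<N$, so that $t<t_{i+1}$. The function $b_i$ is constant on $(0,t_{i+1})$, while $b_{i+1}$ is nonincreasing and vanishes beyond $t_{i+1}$. Therefore

$$w_i\le t/t_{i+1}\le w_{i+1}.$$

It follows that (4.2) is a convex combination. Thus $S_t$ is the support function of a nonempty closed convex set $P_t\subset\rho B$, as claimed.

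*Step 4: the function.* Define

$$F(x)=\inf\{t>0;\ x\in P_t\},$$

with $\inf\emptyset=+\infty$. The monotonicity and continuity of $t\mapsto S_t(y)$ give $\{F\le t\}=P_t$ for $t>0$. Hence $F$ is lower semicontinuous, $\inf F=0$, $\operatorname{dom}F\subset\rho B$ and $A_t(F)=P_t$. The concavity of $t\mapsto S_t(y)$ shows that $F$ is convex.

By (2.1) and the right-continuity of the $b_i$,

$$\ell_F(t)=\lim_{u\downarrow t}\frac{\|S_u-S_t\|_\infty}{u-t}=\Big\|\sum_jb_j(t)\,a_j\Big\|_\infty .$$

If $t\ge t_0$, this is $0=\lambda(t)$. Otherwise $t_{i+1}\le t<t_i$ for some $i$, and then $\lambda_{i-1}<\lambda(t)\le\lambda_i$. In that case $b_j(t)=\psi_j(\lambda_j)$ for $j<i$, and $b_j(t)=0$ for $j>i$. By (4.1),

$$\ell_F(t)=\big\|g_i+\psi_i(\lambda(t))\,a_i\big\|_\infty=\lambda(t).\qquad\square$$

**COROLLARY 4.3** *Let $F$ range over the convex functions on $X$ with bounded level sets.*

*(a) If $n<\infty$, then $\varepsilon\operatorname{lip}_F(\varepsilon)\to0$ as $\varepsilon\to0$, for every $F$. Given $a>0$, there is an $F$ with*

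$$\liminf_{\varepsilon\to0}\ \varepsilon\,\log^a(1/\varepsilon)\,\operatorname{lip}_F(\varepsilon)>0$$

*if and only if $a>2/(n+1)$.*

*(b) If $n=\infty$, there is an $F$ with $\operatorname{lip}_F(\varepsilon)=1+2/\varepsilon$ for all $0<\varepsilon<1$.*

PROOF If $p<\infty$, monotonicity and Theorem 4.2(i) give

$$(t\ell_F(t))^p\le p\int_0^t(s\ell_F(s))^p\,\frac{ds}s\longrightarrow0\qquad\text{as }t\to0 .$$

The first assertion follows because $\operatorname{lip}_F(\varepsilon)\le1+2\ell_F(\varepsilon/2)$.

The function $t^{-1}\log^{-a}(1/t)$ is continuous and decreasing near $0$, and it belongs to $L^{1,p}$ there exactly when $ap>1$. The function $1/t$ belongs to $L^{1,\infty}$. The remaining assertions now follow from Proposition 4.1 and Theorem 4.2. □

**REMARK 4.4** The value $+\infty$ plays no essential role in these examples. If $S_t$ is replaced by $S_t+t$ in Step 4, one obtains a finite, 1-Lipschitz convex function with bounded level sets and with $\ell_F=\lambda+1$.
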